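# Subspace clustering with unequal weights: Critical imbalance & the end of the hard phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pesce, Loureiro, Krzakala and Zdeborová found a wide statistical-to-computational gap in a balanced mixture of $k$ Gaussians whose sparse centroids sum to zero. They asked how unequal cluster weights affect it. We show that a vanishing imbalance $\delta$ is enough to destroy it. We keep their centroids, fix $k$ and the sample ratio $\alpha$, and take weights that are pairwise distinct and bounded below. The dimension diverges first, and then the density $\rho$ of relevant features tends to zero. The algorithmic threshold leaves the spectral value $k/\sqrt\alpha$ when $\delta$ is of order $\sqrt\rho$. We determine it, with its constant, for $\delta\ll(\rho\log(1/\rho))^{1/4}$: approximate message passing (AMP) succeeds above it, and all polynomial estimators of sublinear degree fail below it. For $\delta\gg(\rho\log(1/\rho))^{1/4}$, AMP is asymptotically Bayes-optimal, uniformly in the signal strength. For two clusters the transition is sharp and occurs at $\delta_c=0.4506\ldots\,(\rho\log(1/\rho)/\alpha)^{1/4}$. Below $\delta_c$ a phase that is hard for AMP and for low-degree polynomials remains. Above it, AMP is exactly Bayes-optimal at every signal strength.

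## 1 Introduction

Sparsity makes clustering statistically easier, but efficient algorithms seem unable to profit from it. In the model of [1], the signal-to-noise ratio needed by the best estimator vanishes with the density of relevant features, while the ratio needed by AMP does not move.

That model is exactly balanced, so its population mean is zero. With unequal weights, the sample mean carries a weak trace of the relevant features. How large must this trace be before an algorithm can use it? How far can it lower the algorithmic threshold? Can it remove the hard phase altogether? The effect of imbalance on the gap is left open in the conclusion of [1]. We answer these three questions at large sparsity, with matching upper and lower bounds.

## 2 Model & setting

We use the model of [1], except that the labels are i.i.d. with weights $p_1,\dots,p_k$. Put $m=k-1$ and identify the hyperplane $\mathbf 1^\perp\subset\mathbb R^k$ with $\mathbb R^m$. Class $c$ is encoded by $u_c=\sqrt k\,(e_c-\mathbf 1/k)$, so that $|u_c|^2=m$ and $k^{-1}\sum_c u_cu_c^\top=I$. The data are
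$$X=\sqrt{\kappa/s}\;\Theta+W\in\mathbb R^{d\times n},\qquad \Theta=VU^\top,\qquad \kappa=\lambda/k,\qquad s=\rho d. \tag{1}$$
The rows of $U$ are the encoded labels. The rows of $V$ are independent, standard Gaussian in $\mathbb R^m$ with probability $\rho$, and zero otherwise. The noise $W$ is standard Gaussian. The signal-to-noise ratio $\lambda$ is normalized as in [1], and all parameters are known.

Let $\bar u$ and $\Sigma$ be the mean and covariance of an encoded label. The **imbalance** is
$$\delta=|\bar u|=\Big(k\sum_c(p_c-1/k)^2\Big)^{1/2}.$$
For two clusters, $\delta=|p_1-p_2|$.

**Standing assumptions.** The numbers $k\ge2$, $\alpha>0$ and $p_0>0$ are fixed. The weights may depend on $\rho$. They are at least $p_0$ and pairwise distinct. We first let $n,d\to\infty$ with $n/d\to\alpha$, and then let $\rho\to0$. We write
$$L=\log(1/\rho),\qquad \omega=\sqrt{\rho L/\alpha}.$$
Constants $C$ do not depend on $\rho$, $p$ or $\lambda$. Note that $kp_0I\preceq\Sigma\preceq mI$, and that $\Sigma\to I$ if $\delta\to0$.

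**Performance.** The *gain* of an estimator $\hat\Theta(X)$ is
$$\Gamma=\frac{\mathbb E\|\Theta\|_F^2-\mathbb E\|\Theta-\hat\Theta\|_F^2}{ns}.$$
Its *efficiency* is its gain divided by the limiting optimal gain of an oracle that knows the centroids. Efficiency one therefore means that the points are assigned to their centroids as accurately as if these were known. We compare three limiting efficiencies:

- $\eta_{\rm bo}$, that of the Bayes-optimal estimator. Our statements hold for both its lower and its upper limit in $n$.
- $\eta_{\rm amp}$, that of Bayes-AMP started from the prior mean $\bar u$, when the number of iterations diverges after $n$.
- $\eta_{\rm low}$, the limit as $\zeta\downarrow0$ of the $\limsup_n$ of the best efficiency among polynomials in $X$ of degree at most $\zeta n$. It bounds every polynomial estimator of degree $o(n)$.

In this paper, *hard* means that both $\eta_{\rm amp}$ and $\eta_{\rm low}$ are smaller than $\eta_{\rm bo}$. This is standard evidence of computational hardness. It is not a lower bound against all polynomial-time algorithms.

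Our **main contributions** are:

- For every $k$, we find the algorithmic threshold as a function of the imbalance when $\delta^2\ll\omega$. A low-degree lower bound matches it, including the constant.
- For $k=2$, we find the critical imbalance at which the hard phase disappears, again with its constant.
- For every $k$, we show that $\eta_{\rm bo}-\eta_{\rm amp}\to0$ uniformly in $\lambda$ when $\delta^2\gg\omega$.

**Related works:** For equal weights, [1] obtains $\lambda_{\rm alg}=k/\sqrt\alpha$ and a statistical threshold of order $\omega$. The small-$\rho$ scaling of Sec. 6 and the function $T$ below come from [1, 2]. Balanced sub-extensive sparsity is studied in [11]. Unequal weights are known to help in dense two-component mixtures [9]. Asymmetric sparse mixtures with unknown mean are treated in [10].

The closest results concern side information on the labels. Yi et al. [6] study two classes with noisy labels and $s=o(\sqrt d)$ in the statistical query model. They find that the gap closes when the label correlation reaches order $(s\log d/n)^{1/4}$. The exponent $1/4$ is thus already visible in their work. Their bounds hold up to constants, and up to a logarithm in the intermediate range.

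Azar and Nadler [7] combine screening on labelled data with PCA on unlabelled data at sub-extensive sparsity. They conjecture that the resulting threshold is optimal, and prove a low-degree bound in a smaller region. Formula (3) below is an extensive-sparsity counterpart for which the two bounds meet. That small enough side information does not help first-order methods in sparse PCA is shown in [5, Corollary 2]. A critical endpoint created by revealed labels was predicted for block models in [8]. In our model no label is observed.

Low-degree bounds for estimation originate in [12, 13]. The principle that polynomials cannot beat state evolution is due to Montanari and Wein [14] at constant degree. It was extended to growing degree by Li [15], and to degree $o(n)$ by Fu, Jones, Sohn and Wein [16]. We need a rectangular, finite-rank form of it, and give a short proof in App. A. We do not claim the principle as new. Our contribution is the phase diagram.

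## 3 Main theoretical results

**Algorithmic reconstruction:** Put $b=\delta^2\sqrt\alpha/\rho$. If $b\to b_0\in[0,\infty)$, define
$$\lambda_{\rm alg}=\frac{k}{\sqrt\alpha}\,\frac{(1-x^2)^{5/4}}{(1+2x^2)^{1/2}},\quad\text{where }x\in[0,1)\text{ solves}\quad b_0=\frac{3x^3}{(1+2x^2)^{1/2}(1-x^2)^{5/4}}. \tag{2}$$
If $b\to\infty$, define
$$\lambda_{\rm alg}=\frac{k\rho L}{\alpha\delta^2J},\qquad J=\log\frac{\rho L}{\alpha\delta^4}. \tag{3}$$

**Main theoretical result 1.** *Let $k\ge2$. Suppose that $\delta^2/\omega\to0$ and that $b$ converges in $[0,\infty]$. Fix $\varepsilon\in(0,1)$.*

1. *If $\lambda\le(1-\varepsilon)\lambda_{\rm alg}$, then $\eta_{\rm amp}\to0$ and $\eta_{\rm low}\to0$.*
2. *If $\lambda\ge(1+\varepsilon)\lambda_{\rm alg}$, then $\eta_{\rm amp}\to1$.*
3. *If $\lambda/\omega\to0$, then $\eta_{\rm bo}\to0$. If $\lambda/\omega\to\infty$, then $\eta_{\rm bo}\to1$.*

In this range $\lambda_{\rm alg}/\omega\to\infty$, so the hard phase is wide. The spectral threshold is nevertheless very sensitive to imbalance. For small $b_0$, (2) has the cusp
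$$\lambda_{\rm alg}\approx\frac{k}{\sqrt\alpha}\Big(1-\tfrac94(b_0/3)^{2/3}\Big).$$
For $\delta=\rho^\beta$ with $\frac14<\beta<\frac12$, (3) gives $\lambda_{\rm alg}\sim k\rho^{1-2\beta}/((4\beta-1)\alpha)$.

**Closing of the gap:** For $\xi\sim\mathcal N(0,1)$ let
$$T(t)=\mathbb E\big[\xi^2\,\mathbf 1\{t\xi^2>2\}\big],\qquad\text{so that}\qquad T'(t)=\tfrac2{\sqrt\pi}\,t^{-5/2}e^{-1/t}.$$
Set $t_*=2/5$ and
$$\chi_*=\frac{t_*T'(t_*)-T(t_*)}{\sqrt{T'(t_*)}}=0.2031\ldots$$

**Main theoretical result 2.** *Let $k=2$.*

1. *If $\liminf\delta^2/\omega>\chi_*$, then for all small enough $\rho$ we have $\eta_{\rm amp}=\eta_{\rm bo}$ at every $\lambda>0$.*
2. *If $\delta^2/\omega\to\chi\in[0,\chi_*)$, then there is $g>0$ such that, for all small enough $\rho$, we have $\eta_{\rm bo}\ge\max(\eta_{\rm amp},\eta_{\rm low})+g$ on a nonempty open interval of values of $\lambda$.*

The critical imbalance is thus $\delta_c=\sqrt{\chi_*\omega}$. The same scale governs any number of clusters.

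**Main theoretical result 3.** *Let $k\ge2$. If $\delta^2/\omega\to\infty$, then $\sup_{\lambda>0}(\eta_{\rm bo}-\eta_{\rm amp})\to0$.*

The three results give the following phase diagram.

| Imbalance | Algorithmic threshold | Hard phase |
|---|---|---|
| $\delta\ll\sqrt\rho$ | $k/\sqrt\alpha$ | as in [1] |
| $\delta\asymp\sqrt\rho$ | (2) | narrower by a constant factor |
| $\sqrt\rho\ll\delta\ll\sqrt\omega$ | (3) | $\lambda_{\rm alg}/\omega\asymp(\omega/\delta^2)/\log(\omega/\delta^2)$ |
| $\delta^2\sim\chi\omega$, $k=2$ | – | present for $\chi<\chi_*$, absent for $\chi>\chi_*$ |
| $\delta\gg\sqrt\omega$ | – | efficiency gap tends to zero |

## 4 Reconstruction limits from state evolution

For a random vector $x\in\mathbb R^m$ and a matrix $R\succeq0$, let $\hat x=\mathbb E[x\mid R^{1/2}x+z]$, with $z$ standard Gaussian. Call $\mathbb E[\hat x\hat x^\top]$ the *overlap* of $x$ at $R$. It is continuous in $R$ and nondecreasing in the Loewner order. Write $Q(R)$ for the overlap of a label and $\rho M(R)$ for that of a row of $V$. Since $V^\top V/s\to I$, the gain of the oracle tends to $\operatorname{Tr}Q(\kappa I)$. Define
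$$\Phi(R)=\frac{\kappa\alpha}{\rho}\,Q(\kappa M(R)),\qquad \eta(Y)=\frac{\operatorname{Tr}[Q(\kappa Y)Y]}{\operatorname{Tr}Q(\kappa I)}\quad(0\preceq Y\preceq I).$$
The function $\eta$ is nondecreasing and satisfies $\eta(Y)\le\|Y\|$, where $\|\cdot\|$ is the operator norm.

The map $\Phi$ is bounded, continuous, and nondecreasing in $R$ and in $\kappa$. It therefore has a least fixed point $R_-=\lim_j\Phi^j(0)$ and a greatest fixed point $R_+$. Both are nondecreasing in $\kappa$. Put $Y_\pm=M(R_\pm)$.

We use two known results.

**State evolution** ([4]; see [5, Sec. 3.2] for this model). Let $R_j=\Phi^j(0)$. After $j$ iterations, Bayes-AMP returns $\hat V,\hat U$ such that, in probability,
$$V^\top\hat V/s,\ \hat V^\top\hat V/s\to M(R_j),\qquad U^\top\hat U/n,\ \hat U^\top\hat U/n\to Q(\kappa M(R_j)).$$
We take $\hat\Theta=\hat V\hat U^\top$, clipping its norm so that expectations converge. This gives $\eta_{\rm amp}=\eta(Y_-)$.

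**Replica formula** ([3, Theorem 2 and Proposition 3]). For almost every $\kappa$, $\eta_{\rm bo}=\eta(M(R))$, where $R$ maximizes the replica-symmetric potential among the fixed points of $\Phi$. For $k=2$ the potential at a fixed point $r$ is a positive multiple of
$$\Psi(r)=\int_0^rM+\frac\alpha\rho\int_0^{\kappa M(r)}Q-rM(r)=\int_0^r(\Phi(x)-x)\,dM(x). \tag{4}$$

The Bayes gain is nondecreasing in $\kappa$, and $R_+(\kappa')\downarrow R_+(\kappa)$ as $\kappa'\downarrow\kappa$. Hence, for every $\kappa$,
$$\eta(Y_-)=\eta_{\rm amp}\le\eta_{\rm bo}\le\eta(Y_+). \tag{5}$$

Call $R\succ0$ a *barrier* if $\Phi(R)\prec R$. A barrier satisfies $R_-\preceq R$, so $\eta_{\rm amp}\le\eta(M(R))$. It also stops polynomials.

**Proposition 1** (App. A). *If $R$ is a barrier, then $\eta_{\rm low}\le\eta(M(R))$.*

To analyse $\Phi$, put $\mathbf e=\bar u/\delta$ and $Q^\circ=Q-\bar u\bar u^\top$. Then
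$$\Phi(R)=h\,\mathbf e\mathbf e^\top+\frac a\kappa Q^\circ(\kappa M(R)),\qquad h=\frac{\kappa\alpha\delta^2}\rho=\frac{\kappa\delta^2}{\omega^2}L,\qquad a=\frac{\kappa^2\alpha}\rho=\frac{\kappa^2}{\omega^2}L. \tag{6}$$
The first term is the information in the sample mean. The second is the feedback from the estimated labels.

The next two lemmas are proved in App. B. Write $N(R)=R(I+R)^{-1}$.

**Lemma 2** (labels).

- (a) *We have $\|Q(Z)-Q(Z')\|\le C\|Z-Z'\|$, and $Q^\circ(Z)=\Sigma Z\Sigma+o(\|Z\|)$ as $Z\to0$, uniformly in $p$. For $k=2$, $Q'\le1$.*
- (b) *We have $Q^\circ(Z)\succeq\Sigma Z\Sigma/(1+m\|Z\|)$.*
- (c) *We have $R_-\succ0$. If $Y_-\succeq q_0N(R_-)$, then $1+\lambda_{\min}(R_-)\ge q_0a/(C(1+\kappa))$.*
- (d) *We have $|\eta(Y)-\eta(Y')|\le C(1+\kappa)\|Y-Y'\|$. Moreover, $\eta(Y)\to1$ as $Y\to I$, uniformly in $\kappa$ and $p$.*

For the centroids, let $r_1\ge\dots\ge r_m$ be the eigenvalues of $R$, and let $\xi\sim\mathcal N(0,I_m)$. Set
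$$\pi=\Big(1+\tfrac{1-\rho}\rho\prod_j\sqrt{1+r_j}\;e^{-r_j\xi_j^2/2}\Big)^{-1}.$$
Let $M_1$ denote $M$ in dimension one. Put $q(t)=\mathbb P(t\xi_1^2>2)$, so that $q\le T$, and put $q(\infty)=T(\infty)=1$.

**Lemma 3** (centroids). *The matrix $M(R)$ has the eigenvectors of $R$, with eigenvalues $\frac{r_j}{1+r_j}\mathbb E[\xi_j^2\pi]$. Also $\|M(R)\|\ge M_1(\|R\|)$. As $\rho\to0$:*

- (a) *If $R\to R_0$ with $\|R_0\|<1$, then*
$$M(R)/\rho\to M_0(R_0):=R_0(I-R_0^2)^{-1}\det(I-R_0^2)^{-1/2}.$$
*If $r\to r_0<\infty$, then $M_1(r)/(\rho r)$ tends to $(1-r_0^2)^{-3/2}$ for $r_0<1$, and to $\infty$ for $r_0\ge1$.*
- (b) *For $r\ge1$, $M_1(r)\ge e^{-L/r}/7$.*
- (c) *Suppose that $r_1/L\to t\in[0,\infty]$, and that $r_2/L\to0$ if $t<\infty$. Then $\mathbb E[\xi_1^2\pi]\to T(t)$, and $\mathbb E[\xi_j^2\pi]\to q(t)$ for $j\ge2$.*
- (d) *If $r/L\to t\in[0,\infty]$, then $r^2M_1'(r)/L\to t^2T'(t)$. The limit is read as $0$ for $t\in\{0,\infty\}$.*

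## 5 Stability analysis and algorithmic threshold

We prove Result 1. Here $\delta\to0$, so $\Sigma\to I$. Put $\theta=\kappa^2\alpha$. Then $a=\theta/\rho$ and $h=b\sqrt\theta$.

When $b\to b_0<\infty$, the relevant inequality is
$$b_0\sqrt\theta+\theta x(1-x^2)^{-3/2}<x,\qquad 0<x<1. \tag{7}$$
For $\theta<1$, the concave function $x-\theta x(1-x^2)^{-3/2}$ is maximal where $\theta=(1-x^2)^{5/2}/(1+2x^2)$. Its value there is $3x^3/(1+2x^2)$. For $\theta\ge1$ it is negative on $(0,1)$. So (7) has a solution when $\lambda<\lambda_{\rm alg}$. When $\lambda>\lambda_{\rm alg}$, even its non-strict form has none.

When $b\to\infty$, we have $e^J=L/(\rho b^2)=\omega^2/\delta^4\to\infty$, and
$$h=\frac{\lambda}{\lambda_{\rm alg}}\,\frac LJ,\qquad a=\frac{h^2e^J}L,\qquad \liminf\frac LJ\ge1. \tag{8}$$
In this case $\lambda_{\rm alg}=kL/(\sqrt\alpha Jb)\to0$, because either $J\ge L/2$ or $b\ge e^{L/4}$.

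**Part 1: a barrier below the threshold.** A barrier remains one when $\lambda$ decreases. By Proposition 1, it suffices to find a barrier with $M(R)\to0$ at $\lambda=(1-\varepsilon)\lambda_{\rm alg}$.

Suppose $b\to b_0<\infty$. Take $x$ satisfying (7) and let
$$R=x\,\mathbf e\mathbf e^\top+x'(I-\mathbf e\mathbf e^\top),\qquad 0<x'<1.$$
Lemmas 2(a) and 3(a) give $M(R)=O(\rho)$ and $\Phi(R)=b_0\sqrt\theta\,\mathbf e\mathbf e^\top+\theta M_0(R)+o(1)$. As $x'\to0$, the limiting eigenvalue along $\mathbf e$ tends to the left side of (7). The other limiting eigenvalues, divided by $x'$, tend to $\theta(1-x^2)^{-1/2}$, which is less than $1$ by (7). So $R$ is a barrier for a small fixed $x'$ and all small $\rho$.

Suppose $b\to\infty$. Take $R=rI$ with $r=(1-\varepsilon/2)L/J$. Then $M(R)\to0$ by Lemma 3(c), and $\Phi(R)\preceq(h+Ca\|M(R)\|)I$. Since $h=(1-\varepsilon)L/J$, it suffices to show that $a\|M(R)\|/r\to0$. For $\gamma\in[0,1]$ and $\rho\le1/2$,
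$$\pi\le\min\big(1,\,2\rho e^{r|\xi|^2/2}\big)\le2\rho^\gamma e^{\gamma r|\xi|^2/2}.$$
If $r<1-\varepsilon/4$, take $\gamma=1$. Then $\|M(R)\|\le C_\varepsilon\rho r$, so $a\|M(R)\|/r\le C_\varepsilon\theta\to0$. Otherwise take $\gamma=(1-\varepsilon/4)/r$. By (8), $a/r\le e^J$, so
$$\frac{a\|M(R)\|}r\le C_\varepsilon\exp\Big(J-\frac{1-\varepsilon/4}{1-\varepsilon/2}\,J\Big)\to0.$$

**Part 2: escape above the threshold.** We first show that $r:=\|R_-\|$ satisfies $r/L\to\infty$. By monotonicity we may take $\lambda=(1+\varepsilon)\lambda_{\rm alg}$, so that $\kappa$ is bounded. Suppose that $r=O(L)$ along a subsequence. By (6), Lemma 2(b) and Lemma 3,
$$r\ge h>0,\qquad aM_1(r)/r\le C. \tag{9}$$

If $b\to\infty$, then eventually $r\ge h\ge1$. Lemma 3(b) and (8) give
$$\frac{aM_1(r)}r\ge\frac{L}{7r}\,\frac{e^{J-J/(1+\varepsilon)}}{J^2}\to\infty,$$
which contradicts (9).

If $b\to b_0<\infty$, then (9) says that $M_1(r)/(\rho r)$ is bounded. Pass to a subsequence with $r\to r_0\in[0,\infty]$. Lemma 3(b) and $r=O(L)$ exclude $r_0=\infty$. Lemma 3(a) excludes $1\le r_0<\infty$. So $r_0<1$ and $Y_-=O(\rho)$. There are two cases.

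- If $b_0=0$, then $\theta>1$. Lemmas 2(b) and 3(a) give $r\ge(1-o(1))aM_1(r)\ge(1-o(1))\theta r$, which is impossible.
- If $b_0>0$, pass to a subsequence on which $R_-\to R_0$ and $\mathbf e$ converges. Then $R_0-\theta M_0(R_0)=b_0\sqrt\theta\,\mathbf e\mathbf e^\top$. The left side commutes with $R_0$, so $\mathbf e$ is an eigenvector of $R_0$. Its eigenvalue $x\in(0,1)$ satisfies the non-strict form of (7), which is impossible.

Hence $\|R_-\|/L\to\infty$ for all $\lambda\ge(1+\varepsilon)\lambda_{\rm alg}$. Lemma 3(c) now gives $Y_-\succeq(1-o(1))N(R_-)$. Since $\kappa/\omega\to\infty$, we have $a\to\infty$, and
$$\frac a{1+\kappa}\ge\frac12\min\Big(a,\frac\alpha\rho\Big)\to\infty. \tag{10}$$
Lemma 2(c) yields $\lambda_{\min}(R_-)\to\infty$. Therefore $Y_-\to I$, and $\eta_{\rm amp}\to1$ by Lemma 2(d).

**Part 3: the statistical threshold.** If $\kappa/\omega\to0$, then $\|R_+\|\le h+Ca=o(L)$. So $Y_+\to0$, and (5) gives $\eta_{\rm bo}\to0$.

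Now let $\kappa/\omega\to\infty$. By Part 2 we may assume $\kappa\le2/\sqrt\alpha$. Let $\Gamma_{\rm bo}\le\Gamma_{\rm or}$ be the Bayes and oracle gains at finite $n$. Both are nondecreasing in $\kappa$. Apply the I-MMSE identity [17] with and without conditioning on $V$:
$$\int_0^\kappa(\Gamma_{\rm or}-\Gamma_{\rm bo})=\frac2nI(V;X)\le\frac2nI(V;X\mid U)\le\frac{2d}n\Big[\rho(L+1)+\frac{\rho m}2\log\Big(1+\frac{\kappa n}s\Big)\Big].$$
The two terms in the bracket bound the entropy of a support indicator and the information in the Gaussian amplitudes. For large $n$ the right side is at most $C\omega^2$.

Restricting the integral to $[\kappa-\omega,\kappa]$ gives $\Gamma_{\rm bo}(\kappa)\ge\Gamma_{\rm or}(\kappa-\omega)-C\omega$. By Lemma 2, the limiting oracle gain $\operatorname{Tr}Q(\kappa I)$ is $C$-Lipschitz and at least $\kappa/C$. Thus $\eta_{\rm bo}\ge1-C\omega/\kappa\to1$. ∎

## 6 Closing the gap in the large sparsity regime

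### Two clusters: proof of Result 2

All matrices are now scalars. Write $\kappa=\ell\omega$ and $r=Lt$. Suppose that $\delta^2/\omega\to\chi<\infty$. By (6) and Lemmas 2(a) and 3(c),
$$M(Lt)\to T(t),\qquad \Phi(Lt)/L\to\phi_\ell(t):=\chi\ell+\ell^2T(t). \tag{11}$$
The convergence is uniform for bounded $t$ and $\ell$, because $M$ is monotone and $T$ is continuous.

Set $K(t)=(tT'-T)/\sqrt{T'}$. Differentiating,
$$K'=\frac{T''\,(tT'+T)}{2\,T'^{3/2}},\qquad \frac{T''}{T'}=\frac1{t^2}-\frac5{2t}.$$
So $K$ attains its maximum at $t_*=2/5$, and this maximum is $\chi_*$.

**Part 1: uniqueness above the critical imbalance.** We show that, for small $\rho$, we have $\Phi'(r)<1$ at every fixed point and for every $\lambda$. The function $\Phi(r)-r$ then has a single zero, and (5) gives the claim.

Suppose instead that $\Phi'(r)\ge1$ at a fixed point, along a sequence $\rho\to0$ with arbitrary values of $\lambda$. Put $\chi_\rho=\delta^2/\omega$. Since $Q'\le1$ and $r\ge h$,
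$$\ell^2LM'(r)\ge1,\qquad t\ge\chi_\rho\ell,\qquad\text{and hence}\qquad r^2M'(r)/L\ge\chi_\rho^2 .$$
By Lemma 3(d), $t$ stays in a compact subset of $(0,\infty)$ and $\chi_\rho$ is bounded. So $\ell$ is bounded too.

Pass to a subsequence on which $t$, $\ell$ and $\chi_\rho$ converge, the last to some $\chi>\chi_*$. In the limit, $\ell^2T'(t)\ge1$ and $t=\chi\ell+\ell^2T(t)$. The quantity $t/\ell-\ell T(t)$ decreases in $\ell$, so
$$\chi=t/\ell-\ell T(t)\le K(t)\le\chi_*.$$
This is a contradiction.

**Part 2: a hard phase below the critical imbalance.** If $\chi=0$, apply Result 1 along subsequences, with $\omega\ll\lambda\ll\lambda_{\rm alg}$. So let $0<\chi<\chi_*$.

Let $\ell(t)\ge0$ solve $\phi_\ell(t)=t$. Then $\phi_\ell(t)-t$ has the sign of $\ell-\ell(t)$, and
$$(\chi+2\ell(t)T)\,\ell'(t)=1-\ell(t)^2T'.$$
The number $\ell_*=T'(t_*)^{-1/2}$ satisfies $\chi_*\ell_*+\ell_*^2T(t_*)=t_*$. Since $\chi<\chi_*$, we get $\ell(t_*)>\ell_*$, and so $\ell'(t_*)<0$.

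Let $\ell_1$ be the maximum of $\ell(\cdot)$ on $[0,t_*]$, and let $t_1$ be its largest maximizer. Then $0<t_1<t_*$. Fix $t_2\in(t_1,t_*)$ and put
$$\psi_\ell(t)=\int_0^t(\phi_\ell(x)-x)\,dT(x).$$
The function $\psi_{\ell_1}$ is nondecreasing on $[0,t_*]$ and strictly increasing on $[t_1,t_*]$. Hence there is a compact interval $\mathcal I$ of values slightly below $\ell_1$ on which
$$\phi_\ell(t_1)<t_1\qquad\text{and}\qquad\psi_\ell(t_*)>\max_{[0,t_2]}\psi_\ell .$$

Let $\ell\in\mathcal I$ and let $\rho$ be small. By the first inequality and (11), $Lt_1$ is a barrier. So $\eta_{\rm amp}$ and $\eta_{\rm low}$ are at most $\eta(M(Lt_1))$.

By (4) and (11), $\Psi(Lt)/L\to\psi_\ell(t)$ uniformly on $[0,t_*]\times\mathcal I$. The maximum of $\Psi$ over $[0,\infty)$ is attained at a fixed point, because $M'>0$, $\Phi(0)>0$ and $\Phi$ is bounded. By the second inequality, every maximizing fixed point exceeds $Lt_2$. Thus $\eta_{\rm bo}\ge\eta(M(Lt_2))$ for almost every $\ell\in\mathcal I$. Monotonicity of the Bayes gain extends this to the interior of $\mathcal I$.

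Finally, Lemma 2(a) gives $\eta(y)\to y(\chi+\ell y)/(\chi+\ell)$ uniformly. This limit is strictly increasing in $y$, and $T(t_2)>T(t_1)$. The gap is therefore bounded away from zero. ∎

### Any number of clusters: proof of Result 3

Take any sequence of values of $\lambda$. Pass to a subsequence on which $h/L\to t\in[0,\infty]$ and $a\to a_0\in[0,\infty]$, and on which all bounded matrices below converge. By (6),
$$a/L=(h/L)^2(\omega/\delta^2)^2.$$
So if $t<\infty$, then $a=o(L)$ and $\kappa\to0$. In all cases Lemma 3(c) applies to both $R_-$ and $R_+$, with the same $t$. Write $T=T(t)$ and $q=q(t)$. By (5), it suffices to show that $\eta(Y_+)-\eta(Y_-)\to0$.

**Case $t=0$.** Here $Y_+\to0$, and we are done.

**Case $t>0$, $a_0=\infty$.** We have $Y_-\succeq(q-o(1))N(R_-)$ with $q>0$. Lemma 2(c) and (10) give $\lambda_{\min}(R_\pm)\to\infty$. Both $\operatorname{Tr}Y_-$ and $\operatorname{Tr}Y_+$ then tend to $T+(m-1)q$. Since $Y_-\preceq Y_+$, it follows that $Y_+-Y_-\to0$. If $t<\infty$ then $\kappa\to0$, and if $t=\infty$ then $Y_\pm\to I$. Lemma 2(d) concludes in both cases.

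**Case $t>0$, $a_0<\infty$.** Now $\kappa\to0$ and $R_\pm=h\,\mathbf e\mathbf e^\top+O(1)$ with $h\to\infty$. The top eigenvectors of $R_\pm$ therefore align with $\mathbf e$, and
$$Y_\pm=(T-q)\,\mathbf e\mathbf e^\top+qN(R_\pm)+o(1). \tag{12}$$
Let $D=\lim(I+R_-)^{-1}$ and $\Delta=\lim(R_+-R_-)\succeq0$. Put $E=D^{1/2}\Delta D^{1/2}$. The resolvent identity gives
$$N(R_+)-N(R_-)\to D^{1/2}N(E)D^{1/2}.$$
There is $\vartheta<1$ with $N(E)\preceq\vartheta E$. Subtract the two fixed-point equations and use Lemma 2(a). With $\Sigma_0=\lim\Sigma$ and $P=\sqrt{a_0q}\,\Sigma_0D$, we obtain
$$\Delta=a_0q\,\Sigma_0D^{1/2}N(E)D^{1/2}\Sigma_0\preceq\vartheta\,P\Delta P^\top. \tag{13}$$

On the other hand, $N(R)\succeq(I+R)^{-1}R(I+R)^{-1}$. Lemma 2(b) and the bound $Y_-\succeq(q-o(1))N(R_-)$ then give
$$R_-\succeq(1-o(1))\,P_\rho R_-P_\rho^\top,\qquad P_\rho=\sqrt{aq}\,\Sigma(I+R_-)^{-1}.$$
Since $R_-\succ0$, this says that $\|R_-^{-1/2}P_\rho R_-^{1/2}\|\le1+o(1)$. So $P=\lim P_\rho$ has spectral radius at most one, and its powers grow at most polynomially. Iterating (13) yields $\Delta=0$. By (12), $Y_+-Y_-\to0$, and Lemma 2(d) concludes. ∎

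## 7 Conclusion

The gap found in [1] requires the weights to be equal to a precision that increases with the sparsity. It starts to shrink at imbalance of order $\rho^{1/2}$ and closes at order $(\rho\log(1/\rho))^{1/4}$. Between these scales, (2) and (3) state exactly how far the threshold can be lowered by AMP, and no polynomial of sublinear degree lowers it further.

The mechanism uses the fact that the origin is the unweighted barycentre of the centroids, as in [1]. If the labels are re-encoded as $u-\bar u$, the population mean vanishes and $h=0$. Then $\Phi(xI)=\kappa^2\alpha x\Sigma^2+o(x)$ as $x\to0$. Proposition 1, whose proof needs only bounded labels, gives $\eta_{\rm low}=0$ for $\kappa\sqrt\alpha\|\Sigma\|<1$, whatever the weights. Recentring the mixture therefore brings the spectral barrier back.

Two questions remain for $k\ge3$. We have found the order of the critical imbalance but not its constant, and Result 3 gives asymptotic rather than exact optimality. We have also excluded tied weights, for which AMP needs an extra step to break the remaining symmetry.

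## References

[1] L. Pesce, B. Loureiro, F. Krzakala, L. Zdeborová. Subspace clustering in high-dimensions: Phase transitions & statistical-to-computational gap. arXiv:2205.13527.

[2] T. Lesieur, F. Krzakala, L. Zdeborová. Constrained low-rank matrix estimation: phase transitions, approximate message passing and applications. arXiv:1701.00858.

[3] L. Miolane. Fundamental limits of low-rank matrix estimation: the non-symmetric case. arXiv:1702.00473.

[4] A. Javanmard, A. Montanari. State evolution for general approximate message passing algorithms, with applications to spatial coupling. *Information and Inference*, 2013.

[5] M. Celentano, A. Montanari, Y. Wu. The estimation error of general first order methods. arXiv:2002.12903.

[6] X. Yi, Z. Wang, Z. Yang, C. Caramanis, H. Liu. More supervision, less computation: statistical-computational tradeoffs in weakly supervised learning. NeurIPS 2016; arXiv:1907.06257.

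[7] E. Azar, B. Nadler. Semi-supervised sparse Gaussian classification: provable benefits of unlabeled data. arXiv:2409.03335.

[8] P. Zhang, C. Moore, L. Zdeborová. Phase transitions in semisupervised clustering of sparse networks. *Physical Review E*, 2014.

[9] N. Weinberger, G. Bresler. The EM algorithm is adaptively-optimal for unbalanced symmetric Gaussian mixtures. *JMLR*, 2022.

[10] N. Verzelen, E. Arias-Castro. Detection and feature selection in sparse mixture models. *Annals of Statistics*, 2017.

[11] M. Löffler, A. S. Wein, A. S. Bandeira. Computationally efficient sparse clustering. arXiv:2005.10817.

[12] T. Schramm, A. S. Wein. Computational barriers to estimation from low-degree polynomials. *Annals of Statistics*, 2022.

[13] Y. Sohn, A. S. Wein. Sharp phase transitions in estimation with low-degree polynomials. STOC 2025.

[14] A. Montanari, A. S. Wein. Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. arXiv:2212.06996.

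[15] Z. Li. Almost sharp equivalence between approximate message passing and low-degree polynomials. arXiv:2609.06988.

[16] D. Fu, C. Jones, Y. Sohn, A. S. Wein. Degree-$o(n)$ optimality of approximate message passing. arXiv:2611.35830.

[17] D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.

[18] M. Payaró, D. P. Palomar. Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Trans. Inf. Theory*, 2009.

## Appendix A. Barriers stop low-degree polynomials

We prove Proposition 1. All model parameters are fixed, and $\sigma^2=\kappa/s$. For a tensor, $|\cdot|$ is the Euclidean norm.

**A one-variable inequality.** Let $R,A\succ0$, and let $x$ be a bounded random vector whose overlap at $R$ is at most $A$. For every tensor-valued polynomial $G$,
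$$\big|\mathbb E[A^{-1/2}x\otimes G(x)]\big|^2\le\sum_{j\ge0}\frac1{j!}\,\mathbb E\big|(R^{-1/2})^{\otimes j}\nabla^jG(x)\big|^2. \tag{14}$$
Indeed, Gaussian smoothing is a bijection on polynomials. So $G(x)=\mathbb E[\tilde G(y)\mid x]$ for some polynomial $\tilde G$, where $y=R^{1/2}x+z$. The left side equals $|\mathbb E[A^{-1/2}\hat x\otimes\tilde G(y)]|^2$. This is at most $\mathbb E|\tilde G(y)|^2$, because $A^{-1/2}\hat x$ has second moment at most $I$. Expanding $\tilde G(y)$ in Hermite polynomials of $z$ shows that $\mathbb E|\tilde G(y)|^2$ is the right side.

**Choice of parameters.** Let $R$ be a barrier and let $\varepsilon>0$. By continuity, we can choose $Y\succ M(R)$, $Z\succ\kappa Y$ and $H\succ Q(Z)$ such that
$$\frac{\kappa\alpha}\rho H\prec R,\qquad\operatorname{Tr}(HY)\le\operatorname{Tr}[Q(\kappa M(R))M(R)]+\varepsilon.$$
Choose $\gamma\in(0,\frac12)$ so that, for large $n$,
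$$\sigma^2nH\preceq(1-\gamma)^2R,\qquad\sigma^2d\,\rho Y\preceq(1-\gamma)^2Z. \tag{15}$$
Let $B_0=\{i:|v_i|>\tau\}$, where $v_i$ are the rows of $V$. Take $\tau$ so large that the following hold.

- The law of $v$ given $|v|\le\tau$ has overlap at most $\rho Y$ at $R$.
- The rows in $B_0$ contribute at most $\varepsilon^2ns$ to $\mathbb E\|\Theta\|_F^2$.
- The event $\mathcal E=\{\sigma^2\sum_{i\in B_0}|Z^{-1/2}v_i|^2\le\gamma^2/2\}$ has probability tending to one.

Condition on $B_0$ and on the values of its rows, and assume $\mathcal E$. The other rows of $V$ and the rows of $U$ are independent and bounded.

View the rows and columns of $X$ as the vertices of a complete bipartite graph. Let $x_w$ be the latent vector at vertex $w$. Put $(R_w,A_w)=(R,\rho Y)$ for a row of $X$, and $(R_w,A_w)=(Z,H)$ for a column. Let $\tilde x_w=A_w^{-1/2}x_w$.

**A family of seminorms.** For a vertex set $B\supseteq B_0$, give an edge the weight $1$, $\gamma$ or $0$ according to whether it has $0$, $1$ or $2$ endpoints in $B$. Call this weight vector $t_B$. For a polynomial $F$ on $\mathbb R^{d\times n}$, set
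$$\|F\|_B^2=\sum_\beta\frac{t_B^\beta}{\beta!}\,\mathbb E\big[(\partial^\beta F(\sigma\Theta))^2\mid x_B\big],$$
where $\beta$ ranges over multi-indices on the edges.

Adding a vertex $w$ to $B$ lowers the weight of the edge $ww'$ by an amount $\Delta_{w'}$. This equals $1-\gamma$ if $w'\notin B$, and $\gamma$ if $w'\in B$. For a tuple $\mathbf w=(w_1,\dots,w_j)$ of neighbours of $w$, write $\partial_{\mathbf w}=\prod_l\partial_{ww_l}$ and $\Delta_{\mathbf w}=\prod_l\Delta_{w_l}$. The binomial theorem gives
$$\|F\|_B^2=\sum_{j\ge0}\frac1{j!}\sum_{|\mathbf w|=j}\Delta_{\mathbf w}\,\mathbb E\big[\|\partial_{\mathbf w}F\|_{B\cup w}^2\mid x_B\big]. \tag{16}$$
In particular, $\mathbb E[\|F\|^2_{B'}\mid x_B]\le\|F\|_B^2$ whenever $B'\supseteq B$.

**Claim.** *There is $\zeta>0$ such that, for large $n$,*
$$\Big|\mathbb E\Big[F(\sigma\Theta)\bigotimes_{w\in S}\tilde x_w\,\Big|\,x_B\Big]\Big|\le\|F\|_B$$
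*whenever $S\cap B=\emptyset$ and $|B\setminus B_0|+|S|+\deg F\le\zeta n+2$.*

*Proof.* We use induction on the number of vertices outside $B$. If $S$ is empty, the claim follows from Jensen's inequality.

Otherwise pick $w\in S$. Apply (14) to $x_w$ and to the polynomial
$$G(x)=\mathbb E\Big[F(\sigma\Theta)\bigotimes_{w'\in S\setminus w}\tilde x_{w'}\,\Big|\,x_B,\ x_w=x\Big].$$
Since $\Theta$ is affine in $x_w$, we have $(R_w^{-1/2})^{\otimes j}\nabla^jG=\sigma^j\sum_{|\mathbf w|=j}\Xi_{\mathbf w}$, where
$$\Xi_{\mathbf w}=\mathbb E\Big[\partial_{\mathbf w}F(\sigma\Theta)\bigotimes_{w'\in S\setminus w}\tilde x_{w'}\otimes\bigotimes_{l\le j}R_w^{-1/2}x_{w_l}\,\Big|\,x_{B\cup w}\Big].$$
Only $j\le\deg F$ contributes.

Call position $l$ *new* if $w_l\notin B\cup S\cup\{w_1,\dots,w_{l-1}\}$. Let $B'$ consist of $B$, $w$, and all vertices that occur at a position that is not new. Condition further on $x_{B'}$, and take the corresponding factors out of the expectation. Each remaining vertex occurs exactly once in the tensor product.

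The number of vertices involved has grown by at most $j$, and the degree has dropped by at least $j$. So the induction hypothesis applies to $B'$. After averaging over $x_{B'\setminus(B\cup w)}$, it gives
$$|\Xi_{\mathbf w}|\le\|\partial_{\mathbf w}F\|_{B\cup w}\prod_lg_l,\qquad g_l=\begin{cases}\|R_w^{-1/2}A_{w_l}^{1/2}\|&\text{if $l$ is new},\\ |Z^{-1/2}x_{w_l}|&\text{if }w_l\in B_0,\\ C_1&\text{otherwise.}\end{cases}$$
Here $C_1$ depends on $\tau$ and the fixed matrices, but not on $n$ or $\zeta$. To check this bound, note that each vertex of $B'\setminus(B\cup w)$ has a first factor, coming either from $S$ or from a new position. That factor is bounded. We charge the resulting constant to one of the positions of that vertex that is not new.

By Cauchy–Schwarz,
$$\Big|\sigma^j\sum_{\mathbf w}\Xi_{\mathbf w}\Big|^2\le\Big(\sum_{\mathbf w}\prod_l\frac{\sigma^2g_l^2}{\Delta_{w_l}}\Big)\sum_{\mathbf w}\Delta_{\mathbf w}\|\partial_{\mathbf w}F\|^2_{B\cup w}.$$
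In the first factor, $g_l$ depends only on $w_1,\dots,w_l$. Sum over $w_j$, then over $w_{j-1}$, and so on. By (15) and the event $\mathcal E$, each of these sums is at most
$$(1-\gamma)+\frac\gamma2+\frac{\sigma^2C_1^2(\zeta n+2)}\gamma .$$
This is at most $1$ for small $\zeta$ and large $n$, since $\sigma^2n\to\kappa\alpha/\rho$. Inserting the bound into (14) and using (16) proves the claim. ∎

**End of the proof.** Let $f=(f_{i\nu})$ be an estimator of degree at most $\zeta n$, and put $F_{i\nu}(\cdot)=\mathbb E_Wf_{i\nu}(\cdot+W)$. The Hermite expansion in $W$ gives $\|F_{i\nu}\|^2_{B_0}\le\mathbb E[f_{i\nu}^2\mid x_{B_0}]$. For $i\notin B_0$, apply the claim with $S=\{i,\nu\}$. On $\mathcal E$ it gives
$$\mathbb E[\Theta_{i\nu}f_{i\nu}\mid x_{B_0}]\le\sqrt{\rho\operatorname{Tr}(HY)}\;\mathbb E[f_{i\nu}^2\mid x_{B_0}]^{1/2}.$$
We treat the rows in $B_0$ and the event $\mathcal E^c$ by Cauchy–Schwarz. Altogether,
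$$\mathbb E\langle\Theta,f\rangle\le\big(\sqrt{\operatorname{Tr}(HY)}+\varepsilon+o(1)\big)\sqrt{ns\,\mathbb E\|f\|_F^2}.$$
The gain of $f$ is $(2\mathbb E\langle\Theta,f\rangle-\mathbb E\|f\|_F^2)/(ns)$. It is therefore at most $(\sqrt{\operatorname{Tr}(HY)}+\varepsilon+o(1))^2$. Letting $\varepsilon\to0$ proves Proposition 1. ∎

## Appendix B. Estimates on the two channels

**Proof of Lemma 2.**

(a) The derivative of $Q$ at $Z$ in direction $E$ is $\mathbb E[\Sigma_ZE\Sigma_Z]$, where $\Sigma_Z$ is the posterior covariance of the label [18]. We have $\|\Sigma_Z\|\le m$. Also $\Sigma_Z\to\Sigma$ in probability as $Z\to0$, uniformly in $p$. Integrating along segments proves (a).

(b) The matrix $Q^\circ(Z)$ is the covariance of the posterior mean. It dominates the covariance of the best linear estimator, which is
$$\Sigma Z^{1/2}(I+Z^{1/2}\Sigma Z^{1/2})^{-1}Z^{1/2}\Sigma\succeq\frac{\Sigma Z\Sigma}{1+m\|Z\|}.$$

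(c) We have $R_-\succeq\Phi^2(0)=\frac{\kappa\alpha}\rho Q(z\,\mathbf e\mathbf e^\top)$ with $z=\kappa M_1(h)>0$. Put
$$\mu_c=\sqrt z\,\langle\mathbf e,u_c\rangle=\sqrt z\,(kp_c-1)/\delta.$$
These numbers are distinct because the weights are. Given the scalar observation $y$, the posterior mean is proportional to $\sum_cp_cu_ce^{\mu_cy-\mu_c^2/2}$. Distinct exponentials are linearly independent, and the $u_c$ span $\mathbb R^m$. So no nonzero vector is orthogonal to the posterior mean for all $y$, and $R_-\succ0$.

For the second assertion, let $x=\lambda_{\min}(R_-)>0$. By (6) and (b),
$$x\ge\frac{a(kp_0)^2}{1+m\kappa}\,\frac{q_0x}{1+x}.$$
Dividing by $x$ gives the bound.

(d) By (a), the numerator of $\eta$ changes by at most $(\operatorname{Tr}Q(\kappa I)+C\kappa)\|Y-Y'\|$. By (b), $\operatorname{Tr}Q(\kappa I)\ge\kappa/(C(1+\kappa))$. This proves the first assertion, and the second for bounded $\kappa$. For $\kappa\to\infty$, use $0\preceq\mathbb E[uu^\top]-Q(Z)\preceq Z^{-1}$. ∎

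**Proof of Lemma 3.** Given that the row $v$ is nonzero, its observation is $(I+R)^{1/2}\xi$ with $\xi$ standard Gaussian. The conditional mean of $v$ is then $N(R)^{1/2}\xi$. The posterior probability of a nonzero row is $\pi$. Therefore
$$M(R)=\mathbb E[v\hat v^\top]/\rho=N(R)^{1/2}\,\mathbb E[\xi\xi^\top\pi]\,N(R)^{1/2}.$$
By sign symmetry this is diagonal in the eigenbasis of $R$. Comparing $R$ with its top rank-one part gives $\|M(R)\|\ge M_1(\|R\|)$.

(a) The ratio $\pi/\rho$ is pointwise asymptotic to $\prod_j(1+r_j)^{-1/2}e^{r_j\xi_j^2/2}$, and is at most twice this quantity. Use dominated convergence when the limiting norm is below one, and Fatou's lemma otherwise.

(b) Under the measure tilted by $\xi^2$, the variable $\xi^2/2$ has the Gamma density
$$f(w)=\tfrac2{\sqrt\pi}\sqrt w\,e^{-w}\,\mathbf 1\{w>0\}.$$
Its tail satisfies $\bar F(w)\ge e^{-w}$ for $w\ge0$. We have $\pi\ge\frac12$ when $\xi^2/2\ge L/r+\frac12$. For $r\ge1$ this gives $M_1(r)\ge\frac14e^{-1/2}e^{-L/r}\ge e^{-L/r}/7$.

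(c) The term $\sum_j\log(1+r_j)$ is $o(\max(r_1,L))$. Hence $\pi\to\mathbf 1\{t\xi_1^2>2\}$ almost surely, and dominated convergence applies.

(d) Let $\Lambda$ be a standard logistic variable. Put $A=\log\frac{1-\rho}\rho+\frac12\log(1+r)$ and $w=(A+\Lambda)/r$. Then $M_1(r)=\frac r{1+r}\mathbb E\bar F(w)$. Since $f$ is bounded and $0\le r\,\partial_rA\le\frac12$, differentiation gives
$$\frac{r^2M_1'(r)}L=\frac r{1+r}\,\frac AL\,\mathbb Ef(w)+O(1/L),$$
uniformly in $r>0$.

If $t<\infty$, then $A/L\to1$ and $w\to1/t\in(0,\infty]$ in probability. The limit is $f(1/t)=t^2T'(t)$, which is $0$ for $t=0$.

If $t=\infty$, use $f(w)\le2\sqrt{|w|}$. The main term is then at most
$$\frac{CA^{3/2}}{L\sqrt r}\le C\Big(\sqrt{L/r}+1/L\Big)\to0.\qquad∎$$
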